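# Exact Optimal Transport in Polylogarithmically Many Scans: A Smoothed Analysis of Dual-guided Edge Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse solvers for discrete optimal transport (OT) alternate between scanning the cost matrix and solving a linear program on a few edges chosen by dual potentials. They stop after few scans in practice, but existing guarantees do not explain why. We prove that a box-stabilized form of this scheme, BLADE, needs only polylogarithmically many scans on well-spread data. For $n$ Gaussian sources and any $n$ targets of radius $D$ and separation $\delta$, BLADE stores $4n$ edges and finds the exact optimum in $O((D/\delta)^2\log^3 n)$ scans on average, in any dimension. With $n^{1+\varepsilon}$ edges, the bound no longer depends on $n$. Similar guarantees hold for arbitrary point clouds and arbitrary cost matrices under Gaussian perturbation. The main step is a linear bound on the number of nearly tight edges along the whole dual trajectory, although that trajectory depends on the noise. In dimension $\Theta(\log n)$, this bound also gives an exact algorithm for smoothed instances that runs in time $n^{2-c}$, which is impossible in the worst case under the Orthogonal Vectors Conjecture.

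**Index Terms.** Optimal transport, column generation, smoothed analysis, large-scale optimization.

## I. Introduction

Optimal transport (OT) is widely used to match samples in machine learning, for example to pair Gaussian noise with data in Flow Matching [1]. At a million points per side the cost matrix cannot be stored, and each pass over it is expensive.

Consider $m$ sources and $n$ targets with positive weights $\mathbf a,\mathbf b$ of equal total mass. The discrete OT problem is

$$\min_{\pi\ge0}\ \sum_{i,j}c_{ij}\pi_{ij}\quad\text{s.t.}\quad \pi\mathbf 1=\mathbf a,\quad \pi^\top\mathbf 1=\mathbf b.\tag{1}$$

For points $x_i,y_j\in\mathbb R^d$, the costs $\|x_i-y_j\|^2$ and $-\langle x_i,y_j\rangle$ have the same optimal plans, and we use the latter. A *scan* evaluates all $mn$ costs once, row by row.

Problem (1) has an optimal plan with fewer than $m+n$ edges. The HELLO solver of Xia, Ding, Liang, and Zhang [2] looks for these edges by ranking all pairs with dual potentials and solving on a set of linear size. On Gaussian-to-ImageNet instances, its measured runtime fits $An+Bn^2d$. This suggests that the number of scans barely grows with $n$, yet the accompanying theorem gives only finite termination. We ask whether dual scores can provably locate an exact optimum with linear memory and so few scans.

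*Related work.* Four lines of work bear on this question.

*Active-support solvers* [2]–[4] certify their output and scale well. We know of no polylogarithmic bound on their number of rounds.

*Streaming algorithms* give worst-case bounds. With $\tilde O(n)$ memory, additive error $\varepsilon$ takes $\tilde O(1/\varepsilon)$ passes [5], while the exact algorithm of [6] takes $\tilde O(n)$ passes on dense weighted instances. With $\tilde O(n^{3/2})$ memory, $\tilde O(\sqrt n)$ passes suffice [7]. In high dimensions, truly subquadratic time is known for approximate Euclidean OT [8] and is conditionally impossible for exact OT [9].

*Probabilistic analyses* of the assignment problem give fast algorithms and sparse candidate sets when the costs are independent and identically distributed [10], [11]. Smoothed analysis [12] with independently perturbed arcs gives polynomial iteration bounds [13]. Friedlander [14] bounds the stability radius of a smoothed assignment by summing the Gaussian measures of translated cones. Perturbing points is different: it produces cost noise of rank at most $d$.

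*Near-maximizers of Gaussian processes* are studied by Block et al. [15] and Ota [16]. Their setting corresponds to one source and a potential fixed in advance, and we claim no novelty for that case. A solver's potential has $n$ coordinates fitted to the same $m\approx n$ sources, so these bounds do not apply to it.

*Our approach.* We analyze BLADE (**B**ox-stabilized **L**ocalization by **A**scending **D**uals for **E**xact transport). Like HELLO, it keeps the best-scoring edges up to a budget. It also confines the next potential to a box on which no discarded edge matters. Boxes are a classical device in column generation [17], and the resulting trajectory is that of an ascending auction [18], [19]. Our contribution is to show that a linear budget permits large boxes. We handle the dependence on the noise by giving one source an extra unit of mass and charging its nearly tight edges to that enlarged supply.

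Our main contributions are the following:

- *Sparse near-tight sets:* At each point of the trajectory, only linearly many edges are expected to lie within $\sigma\delta^2/(D\sqrt{\log n})$ of tightness, where $\sigma$ is the noise level (Theorem II.3).
- *Few scans:* BLADE solves Gaussian-to-data problems of bounded spread $D/\delta$ exactly, with linear memory and polylogarithmically many scans (Theorem II.4, Corollary III.1).
- *Generality:* The analysis covers smoothed point clouds and smoothed general costs (Corollaries III.2 and III.3).
- *Subquadratic time:* Smoothed exact OT in dimension $\Theta(\log n)$ takes time $n^{2-c}$ (Theorem IV.1).

## II. BLADE: Box-stabilized Localization by Ascending Duals

### A. The Overall Framework

The semi-dual objective of (1) is the concave function

$$\Psi(\mathbf g)=\sum_j b_jg_j+\sum_i a_i\min_j\,(c_{ij}-g_j).$$

It is unchanged when a constant is added to $\mathbf g$. The *slack* of an edge is

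$$\ell_{ij}(\mathbf g)=c_{ij}-g_j-\min_k\,(c_{ik}-g_k)\ge0,$$

which is the negative of the dual score in [2]. An edge is *tight* if its slack is zero. For an active support $\mathcal N\subseteq[m]\times[n]$, let $\Psi_{\mathcal N}$ denote $\Psi$ with each minimum restricted to $\mathcal N$.

---

**Algorithm 1: BLADE**

**Input:** costs $c$, marginals $\mathbf a,\mathbf b$, initial potential $\mathbf g^0$, and budget $B<mn$.

Set $\mathbf g\leftarrow\mathbf g^0$ and repeat:

1. **Scan.** Let $\rho$ be the $(B+1)$-th smallest of the $mn$ slacks. Abort if $\rho=0$. Otherwise set $\mathcal N\leftarrow\{(i,j):\ell_{ij}(\mathbf g)<\rho\}$.
2. **Boxed solve.** Let $\mathbf g^+$ be the coordinatewise least maximizer of $\Psi_{\mathcal N}$ on $[\mathbf g,\mathbf g+\rho\mathbf 1]$.
3. **Update.** If $\mathbf g^+=\mathbf g$, return $\mathbf g$ and an optimal plan of (1) restricted to $\mathcal N$. Otherwise set $\mathbf g\leftarrow\mathbf g^+$.

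---

Write $V=m+n$ and $L=\log V$, and assume $m,n\ge2$. Each round uses one scan, $O(B+V)$ words of working memory, and $\tilde O(V(B+V))$ further arithmetic operations (Appendix A).

### B. The Dual Trajectory

For $R\ge0$, let $\mathbf g(R)$ be the least maximizer of the full objective $\Psi$ on $[\mathbf g^0,\mathbf g^0+R\mathbf 1]$. Let $R^\star$ be the smallest $R$ for which this box contains a global maximizer. The following is a continuous form of a known property of ascending auctions [18], [19].

**Proposition II.1 (Path following).**

1. *For $r\ge0$, we have $\mathbf g(R)\le\mathbf g(R+r)\le\mathbf g(R)+r\mathbf 1$.*
2. *If $r>0$ and $\mathcal N$ contains every edge with $\ell_{ij}(\mathbf g(R))<r$, then the boxed solve of radius $r$ from $\mathbf g(R)$ returns $\mathbf g(R+r)$.*
3. *If that solve returns $\mathbf g(R)$, then $\mathbf g(R)$ is globally optimal and $\mathcal N$ supports every optimal plan. This happens whenever $R\ge R^\star$.*
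4. *We have $R^\star\le\max_{i,j,k}\,[(c_{ik}-g^0_k)-(c_{ij}-g^0_j)]$.*

The proof is given in Appendix A. The iterates thus lie on one curve, whatever the step sizes. The speed along the curve is determined by the count

$$K(R,u)=\#\{(i,j):\ell_{ij}(\mathbf g(R))<u\}.$$

### C. Sparsity of Near-Tight Edges

We use the noise model

$$c_{ij}=\bar c_{ij}-\langle\xi_i,y_j\rangle,\qquad \xi_1,\dots,\xi_m\ \text{independent } N(0,\sigma^2I_d).\tag{2}$$

The matrix $\bar c$, the vectors $y_j$, and the initial potential $\mathbf g^0$ are arbitrary but independent of the noise. Perturbed sources $x_i=\bar x_i+\xi_i$ correspond to $\bar c_{ij}=-\langle\bar x_i,y_j\rangle$.

Let $\|y_j\|\le D$ for all $j$, and fix a scale $0<\delta\le2D$. Let $q$ be an integer such that every open ball of radius $\delta$ centered at a target contains at most $q$ targets. We call $\Lambda=D/\delta$ the *spread*. The algorithm is not given $\sigma$, $\delta$, or $q$.

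**Assumption II.2 (Marginals).** One of the following holds.

- **(A)** The marginals are integers with total mass $N$. In this case set $M=q(N+m)$.
- **(B)** The marginals are arbitrary, $q=1$, and $\|y_j\|=D$ for all $j$. In this case set $M=m+n$.

Case (A) includes uniform marginals whenever one of $m,n$ divides the other. For the assignment problem it gives $M=2qn$.

**Theorem II.3 (Near-tight edges along the trajectory).** *Let $u_0=\sigma\delta^2/(4D\sqrt L)$. Under (2) and Assumption II.2, for all $R\ge0$ and $u>0$,*

$$\mathbb E\,\bigl(K(R,u)-M\bigr)_+\le M\bigl(e^{u/u_0}-1\bigr).\tag{3}$$

The bound involves neither the dimension nor $\bar c$.

The idea is simplest for a fixed potential and $q=1$. Let $S_j$ be the set of values of $\xi_i$ for which $\ell_{ij}<u$, and put $t=2u/\delta^2$. If $\xi\in S_j$ and $\xi'\in S_k$, then $\langle\xi-\xi',y_j-y_k\rangle>-2u$. Hence the translates $S_j+ty_j$ are pairwise disjoint, as in Minty's parametrization of monotone operators [20]. Short translations change Gaussian measure little, so the measures of the sets $S_j$ have a small sum.

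For $\mathbf g(R)$, moving $\xi_i$ also moves the potential, and disjointness fails. Appendix B shows that in case (A) the translates still overlap at most $a_i+1$ times.

*Remark (Sharpness).* Take $m=n$, unit marginals, $\bar c=0$, $\mathbf g^0=0$, $R=0$, and orthonormal $y_j$. For $u=\lambda\sigma/\sqrt{2\log n}$, the Poisson limit of Gaussian extremes gives $\liminf_n\mathbb EK/n\ge e^\lambda$. In this example, (3) has the right growth up to the constant in the exponent.

### D. Convergence Analysis

**Theorem II.4 (Number of scans).** *Assume (2) and Assumption II.2, and let $\beta=B/M\ge2$. Almost surely, BLADE returns an exact primal–dual optimum after a finite number $T$ of scans. Moreover, there is an event $\mathcal E$ of probability at least $1-V^{-2}$ such that, for every $H>0$,*

$$\mathbb E\bigl[T\,\mathbf 1_{\mathcal E\cap\{R^\star\le H\}}\bigr]\le2+C\,\frac H{u_0}\left(\frac1{\log\beta}+\frac{L^2}{\sqrt\beta}\right),\tag{4}$$

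*where $C$ is an absolute constant.*

The proof is given in Appendix C. A warm start computed from an independent batch enters (4) only through $R^\star$, which measures its uniform distance from an optimal potential.

## III. Scan Complexity Across Dimensions and Costs

Throughout this section $\mathbf g^0=0$. We say that BLADE uses $\tau$ scans *on average* if $\mathbb E[T\mathbf 1_{\mathcal G}]\le\tau$ for an event $\mathcal G$ of probability $1-O(V^{-2})$. Then $T\le\tau/\eta$ with probability at least $1-\eta-O(V^{-2})$. The proofs are in Appendix D.

### A. Gaussian-to-Data Transport

**Corollary III.1.** *Let the sources be independent standard Gaussians in $\mathbb R^d$, and let the targets and marginals satisfy Assumption II.2. For the squared Euclidean cost, BLADE finds the exact optimum within the following bounds.*

| Budget $B$ | Scans on average |
|---|---|
| $2M$ | $O(\Lambda^2L^3)$ |
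| $\lceil ML^5\rceil$ | $O(\Lambda^2L/\log L)$ |
| $\lceil2MV^\varepsilon\rceil$ | $O_\varepsilon(\Lambda^2)$ |

No distributional assumption is made on the targets, and near-duplicates affect only the memory, through $q$. The spread is bounded when pairwise distances are comparable. Concentration of distances in high dimensions therefore helps edge localization.

### B. Arbitrary Point Clouds

**Corollary III.2.** *Take any two clouds of $n$ points in $[-1,1]^d$ with unit weights. Add independent $N(0,\sigma^2I_d)$ noise to every point, where $\sigma\le1$. With a budget of $O(n\log n)$, BLADE solves the perturbed squared Euclidean problem exactly in*

$$\tilde O\bigl(n^{2/d}\sqrt d\,/\sigma^3\bigr)$$

*scans on average, where $\tilde O$ hides powers of $\log n$.*

The factor $n^{2/d}$ is $n^{o(1)}$ as soon as $d\to\infty$, and it is bounded for $d=\Omega(\log n)$.

### C. General Pairwise Costs

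**Corollary III.3.** *Let $\bar c\in[0,1]^{m\times n}$ and the marginals be arbitrary. Add independent $N(0,\sigma^2)$ noise to every entry. With budget $2(m+n)$, BLADE solves the perturbed problem exactly in $O(L^{5/2}/\sigma+L^3)$ scans on average.*

## IV. Beyond Exhaustive Scans via Hashing

Xia et al. [2] ask whether the relevant edges can be found without evaluating all pairs. Theorem II.3 leaves a wide margin between the edges that must be found and the bulk that must be avoided. Approximate search can exploit this margin while the final plan stays exact.

**Theorem IV.1 (Exact OT in truly subquadratic time).** *For every $A\ge1$ there is $c>0$ with the following property. Let $m=n$ with unit weights, and let $d\le A\log n$. Suppose that*

- *the sources are $x_i=\bar x_i+\xi_i$, with $\|\bar x_i\|\le A\sigma\sqrt{\log n}$ and $\xi_i$ as in (2);*
- *the targets have norm at most $D$ and pairwise distances at least $D/A$.*

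*Then a randomized algorithm, given $A,\sigma,D$, finds the optimal assignment for the squared Euclidean cost in $O(n^{2-c})$ operations, with probability $1-o(1)$.*

Operations are counted on a real RAM with rounding. The proof is given in Appendix E. The hypotheses hold with probability $1-o(1)$ in the setting of Corollary III.2 when $\sigma$ is constant and $d=\Theta(\log n)$.

The noise is essential here. Under the Orthogonal Vectors Conjecture, assignment with a cost matrix of rank $2^{O(\log^*n)}$ has no $O(n^{2-c})$ algorithm [9, Theorem 1.2]. Such a matrix has the form $-\langle x_i,y_j\rangle$. Appending $O(\log n)$ coordinates, on which the sources vanish, makes the targets well separated without changing the costs.

## V. Conclusion

We proved that dual-guided edge localization with box stabilization solves exact OT in linear memory and polylogarithmically many scans, when the sources carry Gaussian noise and the targets have bounded spread. The same sparsity bound gives truly subquadratic time for smoothed instances in logarithmic dimension.

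The guarantees concern BLADE, and we do not prove them for HELLO without the box. In small dimensions the factor $n^{2/d}$ is weak, and a hierarchical warm start may reduce it. Arbitrary real marginals with targets of unequal norms also remain open.

## References

[1] A. Mousavi-Hosseini, S. Y. Zhang, M. Klein, and M. Cuturi, "Flow matching with semidiscrete couplings," arXiv:2509.25519.

[2] W. Xia, Q. Ding, J. Liang, and X. Zhang, "Dual-guided hierarchical edge localization for large-scale optimal transport across dimensions," arXiv:2609.13010.

[3] B. Schmitzer, "A sparse multiscale algorithm for dense optimal transport," *J. Math. Imaging Vision*, 2016.

[4] B. Genest and D. Coeurjolly, "Scalable exact optimal transport assignments," arXiv:2612.22399.

[5] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, and K. Tian, "Semi-streaming bipartite matching in fewer passes and optimal space," *SODA*, 2022.

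[6] S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou, "Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching," arXiv:2009.06106.

[7] J. van den Brand, Z. Song, and A. Weng, "Computing flows in subquadratic space," arXiv:2605.09547.

[8] A. Andoni and H. Zhang, "Sub-quadratic (1+ε)-approximate Euclidean spanners, with applications," *FOCS*, 2023.

[9] D. Rohatgi, "Conditional hardness of earth mover distance," arXiv:1909.11068.

[10] R. M. Karp, "An algorithm to solve the m×n assignment problem in expected time O(mn log n)," *Networks*, 1980.

[11] A. Frieze and G. B. Sorkin, "The probabilistic relationship between the assignment and asymmetric traveling salesman problems," *SIAM J. Comput.*, 2007.

[12] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

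[13] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner, "Smoothed analysis of the successive shortest path algorithm," *SIAM J. Comput.*, 2015.

[14] M. P. Friedlander, "Smoothed analysis of stability radii over 0/1 polytopes," arXiv:2611.01584.

[15] A. Block, M. Bun, R. Desai, A. Shetty, and Z. S. Wu, "Oracle-efficient differentially private learning with public data," *NeurIPS*, 2024.

[16] H. Ota, "Sharp bounds for near-maximizers of Gaussian processes," arXiv:2611.16233.

[17] R. E. Marsten, W. W. Hogan, and J. W. Blankenship, "The Boxstep method for large-scale optimization," *Oper. Res.*, 1975.

[18] G. Demange, D. Gale, and M. Sotomayor, "Multi-item auctions," *J. Polit. Econ.*, 1986.

[19] K. Murota, A. Shioura, and Z. Yang, "Time bounds for iterative auctions: A unified approach by discrete convex analysis," *Discrete Optim.*, 2016.

[20] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.

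[21] J. B. Orlin, "A faster strongly polynomial minimum cost flow algorithm," *Oper. Res.*, 1993.

[22] D. Gale and T. Politof, "Substitutes and complements in network flow problems," *Discrete Appl. Math.*, 1981.

[23] M. Charikar, "Similarity estimation techniques from rounding algorithms," *STOC*, 2002.

[24] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *FOCS*, 2022.

---

Appendix A treats the deterministic trajectory. Appendices B and C prove the two main probabilistic bounds. Appendices D and E derive the applications.

## Appendix A. Path Following and Restricted Solves

*Proof of Proposition II.1.* Write $\mathcal Q(R)=[\mathbf g^0,\mathbf g^0+R\mathbf 1]$. Each function $\mathbf g\mapsto\max_j(g_j-c_{ij})$ is submodular, so

$$\Psi(\mathbf g\vee\mathbf h)+\Psi(\mathbf g\wedge\mathbf h)\ge\Psi(\mathbf g)+\Psi(\mathbf h).\tag{5}$$

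The maximizers on a box therefore form a compact lattice, which has a least element.

*Part 1.* Let $\mathbf g=\mathbf g(R)$ and $\mathbf g'=\mathbf g(R+r)$. Since $\mathbf g\vee\mathbf g'\in\mathcal Q(R+r)$, its value is at most $\Psi(\mathbf g')$. By (5), $\Psi(\mathbf g\wedge\mathbf g')\ge\Psi(\mathbf g)$. The point $\mathbf g\wedge\mathbf g'$ lies in $\mathcal Q(R)$, so minimality gives $\mathbf g\le\mathbf g'$.

Now let $\mathbf h=\mathbf g+r\mathbf 1$. Since $(\mathbf g'\vee\mathbf h)-r\mathbf 1\in\mathcal Q(R)$, we have $\Psi(\mathbf g'\vee\mathbf h)\le\Psi(\mathbf g)=\Psi(\mathbf h)$. By (5), $\Psi(\mathbf g'\wedge\mathbf h)\ge\Psi(\mathbf g')$, and minimality gives $\mathbf g'\le\mathbf h$.

*Part 2.* On $[\mathbf g,\mathbf g+r\mathbf 1]$, an edge of slack at least $r$ cannot become cheaper than a tight edge of its row. Hence $\Psi_{\mathcal N}=\Psi$ on this box. The box lies in $\mathcal Q(R+r)$ and contains $\mathbf g'$, so $\mathbf g'$ is its least maximizer.

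*Part 3.* If $\mathbf g'=\mathbf g$, then $\mathbf g+\frac r2\mathbf 1$ is an interior maximizer on the box. By concavity it is a global maximizer, and so is $\mathbf g$. Every optimal plan is then supported on tight edges, and these belong to $\mathcal N$. If $R\ge R^\star$, then $\mathbf g$ is globally optimal, so minimality gives $\mathbf g'\le\mathbf g$ and hence $\mathbf g'=\mathbf g$.

*Part 4.* Let $\mathbf g^\star$ be optimal. Every target $j$ has a tight edge $(i,j)$, so $g^\star_k-g^\star_j\le c_{ik}-c_{ij}$ for all $k$. Shifting $\mathbf g^\star$ so that $\min_j(g^\star_j-g^0_j)=0$ gives the bound. ∎

A scan selects the $B+1$ smallest slacks using a buffer of size $O(B+n)$. The boxed solve is dual to an uncapacitated minimum-cost flow problem with $V+1$ nodes and at most $B+2n$ arcs, namely problem (6) below restricted to $\mathcal N$. Orlin's algorithm [21] solves it in $O(V\log V\,(B+V\log V))$ operations. Given an optimal flow, complementary slackness describes the optimal potentials by difference constraints. One single-source shortest-path computation finds the least solution.

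## Appendix B. Counting Near-Tight Edges

Fix $R$. After replacing $\bar c_{ij}$ by $\bar c_{ij}-g^0_j$, we may assume $\mathbf g^0=0$.

### A. The Penalized Transport Problem

For supplies $\mathbf a'$ of any total mass, consider

$$\min_{\pi\ge0,\ \pi\mathbf 1=\mathbf a'}\ \sum_{h,k}c_{hk}\pi_{hk}+R\sum_k(b_k-v_k)_+,\qquad v_k=\sum_h\pi_{hk}.\tag{6}$$

We have $R(b_k-v_k)_+=\max_{0\le g_k\le R}g_k(b_k-v_k)$. The dual of (6) is therefore to maximize $\Psi$, with $\mathbf a'$ in place of $\mathbf a$, over $[0,R]^n$. A feasible pair $(\pi,\mathbf g)$ is optimal if and only if

$$\pi_{hk}>0\Rightarrow\ell_{hk}(\mathbf g)=0,\qquad v_k<b_k\Rightarrow g_k=R,\qquad v_k>b_k\Rightarrow g_k=0.\tag{7}$$

Problem (6) is a minimum-cost flow problem, so it has an integral optimal plan when $\mathbf a'$ and $\mathbf b$ are integral.

The first lemma explains why BLADE takes the least maximizer: this potential remains optimal when a source receives extra mass.

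**Lemma B.1 (Extra mass).** *Let $\mathbf g=\mathbf g(R)$ and fix an edge $(i,j)$. Let $c^\circ$ be obtained from $c$ by lowering $c_{ij}$ by $\ell_{ij}(\mathbf g)$. For all sufficiently small $\epsilon>0$, problem (6) with costs $c^\circ$ and supplies $\mathbf a+\epsilon\mathbf e_i$ has a plan $\pi^+$ that satisfies (7) with $\mathbf g$ and has $\pi^+_{ij}\ge\epsilon$. For integer marginals, one may take $\epsilon=1$.*

*Proof.* Let $\pi$ be optimal for (6) with costs $c$ and supplies $\mathbf a$, and choose it integral if the marginals are. Call a target $k$ *open* if $v_k<b_k$ or $g_k=0$. Write $k\to k'$ if some source $h$ has $\pi_{hk}>0$ and $\ell_{hk'}(\mathbf g)=0$. Let $S$ consist of $j$ and all targets reachable from it.

Suppose that $S$ contains no open target. Then (7) gives $g_k>0$ and $v_k=b_k$ for all $k\in S$. Every source that ships into $S$ has all its tight edges in $S$. Decreasing $\mathbf g$ slightly on $S$ therefore preserves (7), which contradicts the minimality of $\mathbf g$.

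Hence there is a simple path $j=k_0\to\cdots\to k_p$, possibly with $p=0$, that ends at an open target. Let $h_1,\dots,h_p$ be the sources along it. Add $\epsilon$ to $\pi_{ij}$, and for each $r$ move mass $\epsilon$ from $(h_r,k_{r-1})$ to $(h_r,k_r)$. Require $\epsilon$ to be at most every positive entry of $\pi$ and every positive deficit $b_k-v_k$. This allows $\epsilon=1$ in the integral case.

The resulting plan $\pi^+$ is nonnegative and has $\pi^+_{ij}\ge\epsilon$. It uses only edges that are tight under $c^\circ$. Its column sums change only at the open target $k_p$, so (7) holds. ∎

The second lemma is a form of the classical fact that arcs leaving a common node are substitutes [22].

**Lemma B.2 (Substitution).** *Consider two instances of (6) with the same supplies and with costs $c,c'$ that differ only in row $i$. Let $j\in J\subseteq[n]$. In the second instance source $i$ may ship only to $J$, and in the first it may ship at least to $J$. Suppose that*

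$$c'_{ij}-c_{ij}<c'_{ik}-c_{ik}\qquad\text{for all }k\in J\setminus\{j\}.$$

*Then any optimal plans $\pi,\pi'$ of the two instances satisfy $\pi'_{ij}\ge\pi_{ij}$.*

*Proof.* Add a sink, and let the arc from target $k$ to the sink carry $v_k$. The difference $\pi-\pi'$ is then a circulation. Suppose that $\pi_{ij}>\pi'_{ij}$. By conformal decomposition, there is a signed simple cycle $\chi$ with $\chi_{ij}=1$ whose signs agree with those of $\pi-\pi'$. Its only other arc at source $i$ is some $(i,k)$ with $\chi_{ik}=-1$. Thus $\pi'_{ik}>0$, and $k\in J\setminus\{j\}$.

For small $\epsilon>0$, the plans $\pi-\epsilon\chi$ and $\pi'+\epsilon\chi$ are feasible in their respective instances. On each arc the two flows move toward each other and keep the same sum. By convexity, the sum of the two penalty terms does not increase. The sum of the linear terms changes by

$$\epsilon\bigl[(c'_{ij}-c_{ij})-(c'_{ik}-c_{ik})\bigr]<0,$$

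which contradicts optimality. ∎

### B. Gaussian Translations

Put $t=2u/\delta^2$, and let $\varphi$ be the density of $N(0,\sigma^2I_d)$. Define

$$Z_{ij}=\frac{\varphi(\xi_i-ty_j)}{\varphi(\xi_i)},\qquad Z=\max\Bigl\{1,\max_{i,j}Z_{ij}\Bigr\}.$$

For every nonnegative measurable $F$,

$$\mathbb E\,F(\xi_i+ty_j)=\mathbb E\,[F(\xi_i)Z_{ij}].\tag{8}$$

**Lemma B.3.** *We have $\mathbb EZ\le e^{u/u_0}$.*

*Proof.* Let $s=tD/\sigma$. For $p\ge1$, we have $\mathbb EZ_{ij}^p\le e^{p(p-1)s^2/2}$. Since $mn+1\le V^2$,

$$\mathbb EZ\le(\mathbb EZ^p)^{1/p}\le\exp\bigl(2L/p+(p-1)s^2/2\bigr).$$

For $p=1+2\sqrt L/s$, the exponent is at most $2s\sqrt L=u/u_0$. ∎

### C. Proof of Theorem II.3

*Case (A).* Each target has at most $q-1$ others at distance less than $\delta$. Greedy coloring therefore partitions the targets into $q'\le q$ nonempty classes, each with pairwise distances at least $\delta$.

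Fix a source $i$ and a class $J$, and condition on the noise of all other sources. For $z\in\mathbb R^d$ and $\tau\ge0$, consider problem (6) with supplies $\mathbf a+\mathbf e_i$, in which source $i$ may ship only to $J$ and has costs

$$\bar c_{ik}-\langle z,y_k\rangle+\tfrac\tau2\|y_k\|^2 .$$

Let $F_j(z,\tau)$ be the flow on $(i,j)$ in the lexicographically first integral optimal plan. These functions are measurable, do not depend on $\xi_i$, and satisfy

$$\sum_{j\in J}F_j(z,\tau)=a_i+1.\tag{9}$$

For $j\in J$, take $z=\xi_i+ty_j$ and $\tau=t$. The costs of source $i$ become

$$c_{ik}+\tfrac t2\|y_k-y_j\|^2-\tfrac t2\|y_j\|^2.\tag{10}$$

Relative to entry $j$, every other entry in $J$ has increased by at least $t\delta^2/2=u$. We apply Lemma B.2 twice. Comparison with the instance $(z,\tau)=(\xi_i,0)$ gives

$$F_j(\xi_i+ty_j,t)\ge F_j(\xi_i,0).\tag{11}$$

If $\ell_{ij}(\mathbf g(R))<u$, then the strict inequality in Lemma B.2 also holds between $c^\circ$ and (10). Comparison with the plan of Lemma B.1 for $\epsilon=1$ gives

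$$F_j(\xi_i+ty_j,t)\ge\mathbf 1\{\ell_{ij}(\mathbf g(R))<u\}.\tag{12}$$

Let $Y_{iJ}=\sum_{j\in J}F_j(\xi_i+ty_j,t)$. By (8) and (9),

$$\mathbb EY_{iJ}=\mathbb E\sum_{j\in J}F_j(\xi_i,t)Z_{ij}\le(a_i+1)\,\mathbb EZ.$$

Set $Y=\sum_{i,J}Y_{iJ}$ and $M'=q'(N+m)\le M$. Inequality (12) gives $Y\ge K(R,u)$, while (9) and (11) give $Y\ge M'$. Therefore

$$\mathbb E(K(R,u)-M)_+\le\mathbb E(Y-M')\le M'(\mathbb EZ-1).$$

Lemma B.3 yields (3).

*Case (B).* All targets have the same norm. Replacing $\xi_i$ by $\xi_i+ty_j$ therefore turns row $i$ into (10), up to a constant. Call the result the shifted instance, and let $\mathbf g'$ be its least maximizer on $[0,R]^n$.

Suppose that $\ell_{ij}(\mathbf g(R))<u$, and take $\epsilon>0$ small. Lemma B.1 gives an optimal plan $\pi^+$ for costs $c^\circ$ and supplies $\mathbf a+\epsilon\mathbf e_i$, with $\pi^+_{ij}>0$. Applied to the shifted instance and any tight edge of row $i$, it also gives an optimal plan $\pi'$ for the same supplies that uses only edges tight for $\mathbf g'$. By Lemma B.2, $\pi'_{ij}>0$. Thus $(i,j)$ is tight for $\mathbf g'$, and (8) gives

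$$\mathbb P\bigl(\ell_{ij}(\mathbf g(R))<u\bigr)\le\mathbb E\bigl[\mathbf 1\{\ell_{ij}(\mathbf g(R))=0\}\,Z_{ij}\bigr].$$

Let $K_0\le K(R,u)$ be the number of tight edges. Summing over all edges gives $\mathbb EK(R,u)\le\mathbb E[K_0Z]$.

A cycle of tight edges has alternating cost sum zero. This has probability zero, since the sum is a nondegenerate Gaussian. Hence $K_0<m+n=M$ almost surely, and

$$\mathbb E(K(R,u)-M)_+\le\mathbb E[K(R,u)-K_0]\le\mathbb E[K_0(Z-1)]\le M(\mathbb EZ-1).$$

Lemma B.3 again yields (3). ∎

## Appendix C. Convergence Analysis

Let $\rho(R)$ be the $(B+1)$-th smallest slack at $\mathbf g(R)$. We first need a crude lower bound that holds for all $R$ at once.

**Lemma C.1.** *Let $k_0=\lceil\log_2V\rceil$ and $u_{\min}=\sigma\delta/(k_0^2V^{2k_0+2})$. Then $\inf_R\rho(R)>0$ almost surely. The event $\mathcal E=\{\inf_R\rho(R)\ge u_{\min}\}$ has probability at least $1-V^{-2}$.*

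*Proof.* Suppose that $\rho(R)<u$. Then more than $2M\ge2qV$ edges have slack below $u$, so more than $2V$ of them end in a single color class. In case (B), all targets form one class. Repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. This subgraph contains a cycle with $2k\le2k_0$ edges.

Write the cycle as $j_1,i_1,\dots,j_k,i_k$, with $j_{k+1}=j_1$. Its alternating sum

$$\Sigma=\sum_{r=1}^k\bigl(c_{i_rj_r}-c_{i_rj_{r+1}}\bigr)$$

equals the same alternating sum of slacks, so $|\Sigma|<k_0u$.

For a fixed cycle within a class, $\Sigma$ is Gaussian with variance at least $\sigma^2\delta^2$. Thus $\mathbb P(|\Sigma|<k_0u)\le k_0u/(\sigma\delta)$. There are at most $k_0V^{2k_0}$ such cycles, so

$$\mathbb P\bigl(\inf_R\rho(R)<u\bigr)\le k_0^2V^{2k_0}u/(\sigma\delta).$$

Both claims follow. ∎

*Proof of Theorem II.4.* By Proposition II.1, the scans take place at $\mathbf g(R_0),\mathbf g(R_1),\dots$, where $R_0=0$ and $R_{k+1}=R_k+\rho(R_k)$. Together with Lemma C.1, this gives almost sure termination at an optimum.

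By Part 1 of the proposition, every slack is 1-Lipschitz in $R$, and so is $\rho$. Hence $\rho\le2\rho(R_k)$ on $[R_k,R_{k+1}]$, and the integral of $1/\rho$ over this interval is at least $1/2$. A round with $R_k\ge R^\star$ is the last one, so at least $T-2$ of these intervals lie in $[0,R^\star]$. On $\{R^\star\le H\}$, it follows that

$$T\le2+2\int_0^H\frac{dR}{\rho(R)}.\tag{13}$$

Let $u_1=\frac12u_0\log\beta$. For $u\le u_1$, Theorem II.3 and Markov's inequality give

$$\mathbb P(\rho(R)<u)=\mathbb P(K(R,u)>B)\le\frac{e^{u/u_0}-1}{\beta-1}\le\frac{2u}{u_0\sqrt\beta}.$$

The last step uses $e^v-1\le ve^v$ and $\beta-1\ge\beta/2$. Therefore

$$\mathbb E\frac{\mathbf 1_{\mathcal E}}{\rho(R)}\le\int_{u_{\min}}^\infty\mathbb P(\rho(R)<u)\frac{du}{u^2}\le\frac1{u_1}+\frac2{u_0\sqrt\beta}\log_+\frac{u_1}{u_{\min}}.$$

Since $\delta\le2D$ and $\beta\le V^2$, the logarithm is $O(L^2)$. Taking expectations in (13) proves (4). ∎

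## Appendix D. Proofs of the Corollaries

Let $\omega=\max_{i,j,k}(\bar c_{ij}-\bar c_{ik})$. With probability at least $1-V^{-2}$, we have $|\langle\xi_i,y_j\rangle|\le3\sigma D\sqrt L$ for all $i,j$. Proposition II.1 then gives $R^\star\le H:=\omega+6\sigma D\sqrt L$, and

$$\frac H{u_0}=\frac{4\omega D\sqrt L}{\sigma\delta^2}+24\Lambda^2L.\tag{14}$$

*Proof of Corollary III.1.* Here $\bar c=0$, so $H/u_0=24\Lambda^2L$. Substitute the three budgets into (4). ∎

*Proof of Corollary III.2.* A ball of radius $\delta$ has volume at most $(2\pi e\delta^2/d)^{d/2}$, and each perturbed target has density at most $(2\pi\sigma^2)^{-d/2}$. Hence, for $k\ne j$,

$$\mathbb P\bigl(\|y_k-y_j\|<\delta\mid y_j\bigr)\le\bigl(e\delta^2/(\sigma^2d)\bigr)^{d/2}.\tag{15}$$

Take $\delta=\sigma\sqrt{d/e}\;n^{-1/d}$, so that the right side is $1/n$. A given target then has at least $k$ others within distance $\delta$ with probability at most $1/k!$. Thus, with probability $1-O(V^{-2})$, we may take $q=O(L)$ and $D=2\sqrt d+3\sqrt L$.

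Condition on such targets. Then $\Lambda^2=O(Ln^{2/d}/\sigma^2)$ and $\omega\le2D\sqrt d$. Apply (14) and (4) with $B=4qn$. ∎

For constant $\sigma$ and $d=\Theta(\log n)$, we can instead take $\delta=\sigma\sqrt{d/e}\;n^{-3/d}$ in (15). With probability $1-o(1)$, all targets are then $\delta$-separated and $\Lambda=O(1)$. This verifies the hypotheses of Theorem IV.1 in that setting.

*Proof of Corollary III.3.* Take $y_j=\mathbf e_j\in\mathbb R^n$. Case (B) holds with $D=1$, $\delta=\sqrt2$, and $\omega\le1$. Apply (14) and (4) with $\beta=2$. ∎

## Appendix E. Proof of Theorem IV.1

Rescale so that $\sigma=D=1$, and put $\delta=1/A$ and $w=\sqrt{\log n}$. All constants below depend only on $A$, and $n$ is large. With probability $1-o(1)$, every source has norm $O(w)$.

### A. Rounding

Let $\eta=n^{-5}$. Round each cost $c_{ij}=-\langle x_i,y_j\rangle$ down to a multiple of $\eta$ whenever it is evaluated. An optimum of the rounded problem has true cost within $n\eta$ of the true optimal value.

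Suppose that it differs from a true optimum. The two then send some source $i$ to different targets $j$ and $k$. The best true cost subject to using $(i,j)$ is $c_{ij}+\alpha_{ij}$, where $\alpha_{ij}$ does not depend on $\xi_i$. Hence

$$|c_{ij}+\alpha_{ij}-c_{ik}-\alpha_{ik}|\le n\eta.$$

For each triple $(i,j,k)$, this has probability at most $n\eta/\delta$. By a union bound, it suffices to solve the rounded problem, except with probability $A/n$.

The proof of Theorem II.3(A) applies to the rounded costs with $t=2(u+\eta)/\delta^2$. To see this, round the other rows but leave row $i$ unrounded in the definition of $F_j$. The comparison that gives (12) then loses at most $\eta$. From now on, slacks and the trajectory refer to the rounded costs, so

$$\mathbb EK(R,u)\le2n\,e^{(u+\eta)/u_0}.\tag{16}$$

### B. A Constant Number of Rounds

Let $u$ be $u_0(\log n)/13$ rounded down to a multiple of $\eta$. Then $u=\Theta(w)$ and $u+\eta\le w/10$. Starting from $\mathbf g^0=0$, perform boxed solves with the fixed radius $u$.

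We have $R^\star=O(w)$. By Proposition II.1, there are $O(1)$ rounds, and they take place at the deterministic parameters $R=0,u,2u,\dots$. By (16), $\mathbb EK(R,3u)\le2n^{5/4}$. Thus $K(R,3u)\le n^{4/3}$ in every round, with probability $1-o(1)$.

Each restricted problem then has $O(n^{4/3})$ arcs, and its costs are polynomially bounded integers in units of $\eta$. On graphs with $E$ arcs and such data, minimum-cost flows and shortest paths with negative lengths can be computed in time $E^{1+o(1)}$ with high probability [24]. The restricted solves therefore take time $n^{4/3+o(1)}$. The potentials are shortest-path values, so they remain multiples of $\eta$.

### C. Finding the Near-Tight Edges

It remains to list the edges of slack below $u$ for a potential with $0\le g_j\le C_1w$. Define

$$P_i=(x_i,\,w,\,0),\qquad Q_j=(y_j,\,g_j/w,\,\zeta_j),$$

where $\zeta_j$ is chosen so that $\|Q_j\|=C_2:=2(1+C_1)$. The *score* $\langle P_i,Q_j\rangle$ equals $g_j-c_{ij}$, and the cosine of the angle between $P_i$ and $Q_j$ lies in $[-\frac12,\frac12]$.

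We use hyperplane hashing [23]. A random hyperplane through the origin puts a pair of score $s$ on the same side with probability

$$p_i(s)=\frac12+\frac1\pi\arcsin\frac{s}{C_2\|P_i\|}.$$

Let $s_i^\star$ be the largest score in row $i$, and put $p_i^\star=p_i(s_i^\star-u-\eta)\ge\frac14$. Rounding changes each slack by at most $\eta$, and the slope of $p_i$ is $\Omega(1/w)$. Consequently:

- an edge of slack below $u$ has collision probability at least $p_i^\star$;
- an edge of slack at least $3u$ has collision probability at most $(1-\gamma)p_i^\star$, for a constant $\gamma>0$.

Let $k=\lfloor\frac12\log_4n\rfloor$. Build $\lceil4\sqrt n\log n\rceil$ independent hash tables for the targets, each keyed by $k$ hyperplanes. This takes $\tilde O(n^{3/2})$ operations.

Source $i$ inspects the tables in order and evaluates every target that collides with it. It keeps the best score $\hat s$ seen so far, initialized with an arbitrary target. It stops once the number of inspected tables reaches $4\log n/p_i(\hat s-u-\eta)^k$. Since $\hat s\le s_i^\star$, it inspects at least

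$$n_i=\bigl\lceil4\log n/(p_i^\star)^k\bigr\rceil=O(\sqrt n\log n)$$

tables.

An edge of slack below $u$ is missed by these $n_i$ tables with probability at most $n^{-4}$. With probability at least $1-n^{-2}$, all such edges are therefore found. They include the best edge of each row under both the true and the rounded costs. Each source then stops after exactly $n_i$ tables and can identify its edges of slack below $u$.

The expected number of collisions in these tables, summed over the sources, is at most

$$K(R,3u)\max_in_i+\sum_i n\,n_i\,(p_i^\star)^k(1-\gamma)^k=\tilde O\bigl(n^{11/6}+n^2(1-\gamma)^k\bigr).$$

Since $k=\Theta(\log n)$, this is $O(n^{2-2c})$ for some $c>0$. Each collision costs $O(d)=O(\log n)$ operations. By Markov's inequality, all $O(1)$ rounds finish within $O(n^{2-c})$ operations with probability $1-o(1)$. ∎
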